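# An Approximation Scheme for Weighted Advertisement Placement with Polynomially Bounded Size Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the advertisement placement problem there are $T$ slots of unit capacity and $n$ ads, each with a size, a display count and a weight. An accepted ad must appear in as many distinct slots as its count prescribes, and the accepted weight is to be maximized. The best published approximation ratio is $2+\varepsilon$. We give a randomized algorithm whose schedule has expected weight at least $1-\varepsilon$ times the optimum. For fixed $\varepsilon>0$ its running time is polynomial in the input length, in $T$, and in the ratio $\Delta$ of the largest to the smallest size. Counts and weights are arbitrary, and neither the capacity nor the number of slots is augmented.

**Keywords:** Advertisement placement, packing, parallel tasks, approximation schemes

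## Introduction

A banner of unit width is shown during $T$ time slots. Ad $i$ $(i=1,\dots,n)$ has a rational size $s_i\in(0,1]$, a count $c_i\in\{1,\dots,T\}$ and a weight $w_i>0$. A *schedule* accepts some ads and puts each accepted ad $i$ into $c_i$ distinct slots, so that the sizes in every slot sum to at most $1$. We seek a schedule of maximum accepted weight $\mathrm{OPT}$.

Equivalently, weighted $s_i\times c_i$ rectangles are packed into a $1\times T$ container, and each rectangle may be sliced into unit layers that must lie at different heights.

**Related results.** The starting point of this work is [Fishkin, Gerber and Jansen, 2004]. That paper gives an approximation scheme for packing weighted rectangles when the container is much taller than every rectangle, and names advertisement placement as its application. We ask whether the slot model of that application needs such large resources at all.

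The slot model is due to [Adler et al., 2002], where the weights are the areas $s_ic_i$. For arbitrary weights, [Freund and Naor, 2004] obtained ratio $3+\varepsilon$. This stood until [Gálvez, Oliva and Verdugo, 2025] gave ratio $2+\varepsilon$ and an approximation scheme under resource augmentation. Schemes without augmentation have been published for special cases, such as unit counts [Chekuri and Khanna, 2005] and area weights with a constant number of slots [da Silva et al., 2020].

With unit counts and weights the problem contains 3-Partition [Garey and Johnson, 1979]. Hence it has no FPTAS unless $\mathrm P=\mathrm{NP}$, even if $T\le n$ and all sizes are within a factor $2$.

**Our results.** Let $\Delta=\max_i s_i/\min_i s_i$. We give a randomized algorithm that always returns a feasible schedule, with expected weight at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $(nT\Delta)^{f(\varepsilon)}$ times a polynomial in the input length, for a rapidly growing function $f$. It is therefore a polynomial time approximation scheme whenever $T$ and $\Delta$ are polynomially bounded, for instance when the slots are listed and sizes are measured in polynomially many pixels. We do not settle the general problem with exponentially large $T$ or $\Delta$.

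The difficulty lies in the lack of spare resources. Let $T=2^{m+2}$. For each $j=1,\dots,m$, take one ad of size $1-2^j/T$ and count $2^j$, and one of size $2^j/T$ and count $T-2^{j+1}$. These ads fit together, but the fit is close at about $\log T$ different scales. The same phenomenon occurs in the L-packings of [Gálvez et al., 2017], where items are deleted to make room for rounding. Here there is no planar structure to rely on, since an ad may use any set of slots.

Our main tool is a structural property of all schedules. If a small random fraction of the ads is deleted, most of the others can be shown somewhat more often. We measure this by a number called the *slack* of an ad. We prove that, for every $\theta$, the counts of all ads with slack at most $\theta$ lie in a constant number of intervals of length $\theta$. Suitably rounded counts therefore form a sparse binary tree, which can be guessed.

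The guess identifies the heavy ads, and a linear program selects the light ones. The same structural property then lets us round the program without extra slots.

We also use several known techniques:

- guessing weights with a constant number of bits per item [Chekuri and Khanna, 2005];
- linear grouping [Fernandez de la Vega and Lueker, 1981], applied to a fractional solution as in [Fairstein et al., 2020];
- the assignment rounding of [Shmoys and Tardos, 1993];
- the successive release of constraints, as in [Beck and Fiala, 1981].

**Applications.** The algorithm gives a scheme for the weighted throughput of parallel tasks with a common deadline and preemption at integer times. Its running time is polynomial in the deadline and the number of machines. It also handles arbitrary sizes when $T$ is polynomially bounded and the prices per unit size lie within a polynomial factor of each other.

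**Last notes.** Section 1 fixes notation and proves two packing lemmas. Section 2 develops slack. Section 3 turns an optimal schedule into a solution of a linear program, and Section 4 rounds such solutions. Section 5 assembles the algorithm, and Section 6 gives the applications.

## 1. Preliminaries

Until Section 5 we allow the slots to have capacities in $[0,1]$ with at most $B$ distinct values. Slots of equal capacity form a *box*. The ads are numbered so that $s_1\ge\dots\ge s_n$, and $k=1+\lceil\log_2(nT/s_n)\rceil$. We write $s(I)$ and $w(I)$ for the size and weight of a set $I$. Surplus copies of an ad do no harm, since they can be deleted.

Fix $\delta\le1/100$ with $1/\delta$ integral, and put
$$\eta=\delta^4,\quad M=4/\eta,\quad \Lambda=8/\eta^2,\quad \beta=\eta^2/8,\quad D=\lceil\eta^{-1}\ln\eta^{-1}\rceil,\quad \xi=\eta/n .$$
The constant in $O(\delta)$ is absolute. All other hidden constants may depend on $\delta$ and $B$.

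### 1.1 Separating ads

*Class* $a\ge0$ consists of the ads with size in $(\sigma_a/2,\sigma_a]$, where $\sigma_a=2^{-a}$. At most $k$ classes are nonempty.

Let $\lambda_0=0$ and $\lambda_q=s_n(1+\delta)^{q-1}$ for $q\ge1$. The *level* of $\kappa\in[0,1]$ is the largest $q$ with $\lambda_q\le\kappa$, so there are $O(k)$ levels. Class $a$ and its ads are *thin* at level $q$ if $\sigma_a\le\eta\lambda_q$, and *thick* otherwise.

A set $I$ with $s(I)\le\kappa$ is *split in capacity* $\kappa$ as follows. Let $\kappa_a$ be $\kappa$ minus the size of the ads of $I$ in classes below $a$. Let $a^*$ be the least $a$ such that class $a$ is thin at the level of $\kappa_a$, or $\infty$ if there is none. The ads in classes below $a^*$ form the *head*, and the others form the *tail*. The level $q$ of the split is the level of $\kappa-s(\text{head})$. Then:

- The tail ads are thin at $q$ and have total size at most $(1+\delta)\lambda_q$.
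- The head ads are thick at $q$, and $s(\text{head})+\lambda_q\le\kappa$.
- The head has at most $M$ ads of each class $a$, because $\kappa_a<2\sigma_a/\eta$ if it has any.

### 1.2 Layouts

A *layout* is a fractional schedule. It consists of finitely many *rows*. Each row has a positive length, belongs to a box, and holds a set of ads that fits the capacity of the box. The lengths in a box sum to its number of slots. A row may be cut into shorter copies.

The *presence* of an ad is the total length of the rows holding it. A *place* is space reserved in a row for one ad. It has a size, and its length is that of the row.

### 1.3 Packing thin ads

Suppose that slots $r=1,\dots,T$ have levels $q(r)$, and consider the conditions
$$
\begin{gathered}
0\le y_{ir}\le x_i\le1,\qquad y_{ir}=0\ \text{ if $i$ is thick at }q(r),\\
h_i:=c_ix_i-\sum_r y_{ir}\ge0,\qquad \sum_i s_iy_{ir}\le(1+4\delta)\lambda_{q(r)} .
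\end{gathered}\tag{1}
$$

**Lemma 1.** *Given (1), we can draw the ads independently, ad $i$ with probability $x_i$ and with a* demand *$d\in\{\lfloor h_i/x_i\rfloor,\lceil h_i/x_i\rceil\}$ of mean $h_i/x_i$. We can then put each drawn ad into $c_i-d$ distinct slots where it is thin, with load at most $(1-2\delta)\lambda_{q(r)}$ in slot $r$. Conditioned on its draw, an ad is lost in this process with probability $O(\delta)$.*

*Proof.* For a drawn ad $i$, lay intervals of lengths $y_{ir}/x_i$ end to end. Let $Y_i$ be the set of slots whose intervals meet a randomly shifted integer grid, and put $d=c_i-|Y_i|$.

Discard each drawn ad with probability $8\delta$. Let $f_{iq}$ be the fraction of the slots of level $q$ that lie in $Y_i$, or $0$ if $i$ is absent. The mean of $\sum_j s_jf_{jq}$ is at most $(1-4\delta)\lambda_q$.

Now also discard $i$ if $\sum_{j>i}s_jf_{jq}>(1-3\delta)\lambda_q$ for some level $q$ at which $i$ is thin. This sum is independent of the draw of $i$ and has variance at most $s_i\lambda_q$. By Chebyshev's inequality, the probability of discarding $i$ is at most $\sum_q s_i/(\delta^2\lambda_q)\le2\eta/\delta^3=2\delta$. By considering the first remaining ad with $f_{iq}>0$, we see that the remaining ads satisfy $\sum_i s_if_{iq}\le(1-3\delta+\eta)\lambda_q$.

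Round the positive numbers $f_{i,q(r)}$ of the remaining ads to $v_{ir}\in\{0,1\}$ subject to
$$\sum_r v_{ir}=|Y_i|,\qquad \sum_{i\le j}v_{ir}\le\Big\lceil\sum_{i\le j}f_{i,q(r)}\Big\rceil\quad\text{for all }j,r.$$
This is possible because the constraints form two laminar families and so define an integral polytope. Summation by parts shows that the load of slot $r$ grows by at most one thin size, which is at most $\eta\lambda_{q(r)}$. ∎

A possible draw $(i,d)$ is an *option*, and its probability is its *mass*. For each ad $i$, the sum of demand times mass over its options is $h_i$. Positive demands with the same value of $\lfloor\log_{1+\delta}d\rfloor$ form a *range*. We write $\bar d$ for the largest integer of the range under consideration.

### 1.4 Packing thick ads

A *group* is a set of options of one class and one range. An option may be divided between groups, in which case an ad that draws it joins one of them at random, in proportion.

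**Lemma 2.** *Let a group have mass at most $m$, where $m\ge2M$. Suppose we have places of total length at least $(1-5\delta)m\bar d$, at most $M$ per row, each large enough for every ad of the group. Then we can meet the demands of the ads that draw an option of the group, never using an ad twice in a row. Conditioned on its draw, an ad is lost with probability $O(\delta)$. If the rows are whole slots, none has to be cut.*

*Proof.* Let $N=\lfloor(1-5\delta)m\rfloor\ge(1-6\delta)m\ge M$. We distribute the places among $N$ tracks. If the rows are slots, list the places slot by slot and deal them out cyclically. Otherwise, cut each row into $N$ equal parts and use the $N$ cyclic assignments of its places to the tracks. In both cases a track has length at least $\bar d$ and at most one place per row.

Discard each ad with probability $7\delta$. If at most $N$ ads remain, give each a track, and otherwise discard them all. The number of remaining ads other than a given one has mean at most $(1-7\delta)m$ and variance at most $m$. It reaches $N$ with probability at most $1/(\delta^2m)\le\delta$. ∎

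When several groups cut the same row, we regard the row as an interval and superimpose the cuts. This keeps the number of rows polynomial.

## 2. Slack

Throughout this section a layout is fixed.

### 2.1 Probes

A *probe* consists of a size $\tau>0$ and a set $A$ of rows. The ads larger than $\tau$ are called *wider*. The *probe of ad $i$* has $\tau=s_i$, and its set $A$ consists of the rows that do not hold $i$. For this probe we break ties and call the ads $1,\dots,i-1$ wider.

Let $\rho(R)$ be the capacity of row $R$ minus the size of its wider ads. The row is *loose* if $\rho(R)\ge\Lambda\tau$. It is *bound* by a set $O$ of ads if it is not loose and all its wider ads belong to $O$.

The *slack* $\gamma$ of the probe is the minimum, over all sets $O$ with $|O|\le D$, of the length of the rows of $A$ not bound by $O$. It can be computed by enumeration. We fix a minimizing set $O$ for each probe, and call the rows of $A$ that it does not bind *exceptional*.

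To *mark* the layout, we mark each ad independently with probability $\eta$. The *room* of a row is the size of its marked ads plus $\eta$ times its unused capacity. A row of $A$ is *open* if it holds a marked wider ad, or if it is loose and has room at least $\tau$. In either case its room is at least $\tau$. The probe *succeeds* if its open rows have length at least $\beta\gamma$.

**Lemma 3.** *Every probe succeeds with probability at least $1-\eta$.*

*Proof.* Assume $\gamma>0$. Let $O'$ consist of the wider ads that occur in rows of $A$ of total length at least $\beta\gamma$. If $|O'|\ge D$, one of them is marked with probability at least $1-(1-\eta)^D\ge1-\eta$. Otherwise the rows of $A$ not bound by $O'$ have length at least $\gamma$, and one of two cases holds.

*The loose rows of $A$ have length at least $\gamma/2$.* In such a row, consider the room without the contribution of wider ads. It has mean $\eta\rho\ge2\tau$ and variance at most $\eta\tau\rho$. So the row fails to be open with probability at most $4/(\eta\Lambda)=\eta/2$. By Markov's inequality, half of the loose length is open with probability at least $1-\eta$.

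*The rows of $A$ with a wider ad outside $O'$ have length $L\ge\gamma/2$.* Assign each such row to one such ad. The length assigned to marked ads has mean $\eta L$ and variance at most $\eta\beta\gamma L$. It is at least $\eta L/2\ge\beta\gamma$, except with probability $4\beta\gamma/(\eta L)\le\eta$. ∎

### 2.2 Probes with little slack

**Lemma 4.** *There is a constant $m_0$ with the following property. Let probes $1,\dots,m$ have sizes with $\tau_{b+1}\le\tau_b/2$. Let $R_1,\dots,R_m$ be rows such that $R_b$ is bound by $O_a$ for probe $a$ whenever $a\le b$, and $\rho_b(R_b)\ge\tau_{b+1}$ for $b<m$. Then $m\le m_0$.*

*Proof.* For $a\le b$, the *state* of $R_b$ at step $a$ is its box together with its set of ads that are wider for probe $a$. This set lies in $O_a$, so at most $N=B2^D$ states occur at any one step. A state $V$ determines the remaining capacity $\rho(V)$. Put
$$J(V)=\{a<m:\ \tau_{a+1}\le\rho(V)<\Lambda\tau_a\}.$$
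Since the sizes at least halve, $|J(V)|\le t:=2+\log_2\Lambda$.

Suppose that a row has state $V$ at step $a$ and a different state at step $a+1$. The row is not loose at step $a$, and it holds a further ad of size at least $\tau_{a+1}$. Hence $a\in J(V)$. It follows that a state has at most $tN$ successors.

Every change of state adds an ad, so a row changes state at most $D$ times. Thus at most $N(D+1)(tN)^D$ states occur altogether. Finally, every $b<m$ lies in $J(V)$, where $V$ is the state of $R_b$ at step $b$. Therefore $m-1\le tN(D+1)(tN)^D$. ∎

**Lemma 5.** *Let $\theta>0$.*

*(a) The presences of the ads whose probes have slack at most $\theta$ can be covered by $O(1)$ intervals of length $\theta$.*

*(b) Let probes $1,\dots,m$ have slack at most $\theta$, sizes with $\tau_{b+1}\le\tau_b/2$, and sets $A_1\supseteq\dots\supseteq A_m$. Suppose that for each $b<m$ the rows of $A_b$ with $\rho_b\ge\tau_{b+1}$ have length more than $(m_0+1)\theta$. Then $m\le m_0+1$.*

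*Proof.* If (b) fails, choose for each $b\le m_0+1$ one of the stated rows that is exceptional for none of the first $m_0+1$ probes. This contradicts Lemma 4.

For (a), consider $m$ such ads whose presences differ pairwise by more than $m\theta$. Delete all their exceptional rows, of total length at most $m\theta$. The remaining parts $A'_i$ of their sets $A_i$ are pairwise distinct.

Repeatedly select the last remaining ad $i$, and remove it and the members of $O_i$ from consideration. This selects at least $m/(D+1)$ ads, which we renumber $1,2,\dots$ in their original order. For $a<b$, no row of $A'_b$ holds ad $a$, because $a\notin O_b$. Thus $A'_1\supsetneq A'_2\supsetneq\cdots$.

Choose $R_b\in A'_b\setminus A'_{b+1}$. This row holds all later selected ads and is not loose for $b$, so
$$\sum_{j>b}s_j\le\rho_b(R_b)<\Lambda s_b .$$
Hence $s_{b+2\Lambda}<s_b/2$. After omitting the last selected ad, every $2\Lambda$-th one satisfies the hypotheses of Lemma 4. So $m$ is less than a constant $m_1$.

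A maximal family of ads whose presences differ pairwise by more than $m_1\theta$ therefore has fewer than $m_1$ members. This proves (a). ∎

### 2.3 Rounding points

**Lemma 6.** *Let $m=O(k)$ integers $t_j\in[1,T]$ be given with numbers $\gamma_j\in[0,T-t_j]$. Suppose that for every $\theta\ge1$ the set $\{t_j:\gamma_j\le\theta\}$ is covered by $O(1)$ intervals of length $\theta$. Then there is a set $P\subseteq\{1,\dots,T\}$ of size $O(k)$ such that rounding each $t_j$ up to the next point of $P$ increases it by an amount $e_j$, where*
$$\sum_{l:\ \gamma_l\le\gamma_j}e_l\le\delta\beta\gamma_j\qquad\text{for all }j.\tag{2}$$
*The set $P$ belongs to a list of $2^{O(k)}$ sets that can be generated without knowing the $t_j$ or $\gamma_j$.*

*Proof.* Let $\theta_j$ be the least power of two that is at least $\max(1,\gamma_j)$, and let $m_\theta$ be the number of indices with $\theta_j=\theta$. Let $\pi_j$ be the largest power of two with $\pi_j-1\le\delta\beta\gamma_j/(4m_{\theta_j})$. Then $\pi_j=\Omega(\theta_j/m_{\theta_j})$.

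Consider the binary tree of dyadic intervals $(a\pi,(a+1)\pi]$ with root $(0,2^{\lceil\log_2T\rceil}]$. For each $j$, take the interval of length $\pi_j$ containing $t_j$, together with its ancestors. Let $P$ consist of the right endpoints of these intervals that are at most $T$.

Then $e_j\le\pi_j-1$. If $\gamma_j\le1$, the sum in (2) is zero. Otherwise it is at most $\sum_{\theta\le\theta_j}\delta\beta\theta/4\le\delta\beta\gamma_j$.

We count the intervals taken. For each length $\pi$, only $O(1)$ of them contain a $t_j$ with $\theta_j\le\pi$, which gives $O(k)$ in total. Every other interval was taken for an index $j$ with $\pi_j\le\pi<\theta_j$. For a fixed value $\theta_j=\theta$ there are $O(\theta/\pi)$ such intervals of length $\pi$, and hence $O(m_\theta)$ of all lengths. So the intervals form a rooted subtree with $O(k)$ nodes, and there are $2^{O(k)}$ such subtrees. ∎

## 3. Transformations of an optimal solution

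Suppose we know a number $u$ with $\delta\,\mathrm{OPT}/(2Kk)\le u\le\delta\,\mathrm{OPT}/(Kk)$. Here $K$ is the constant of Lemma 9, which does not depend on $u$. An ad is *heavy* if $w_i\ge u$, and *light* otherwise. A schedule contains $O(k)$ heavy ads.

### 3.1 The linear program

A *configuration* consists of a box, a level $q$ called its *label*, and a set $C$ of ads such that $s(C)+(1-\delta)\lambda_q$ is at most the capacity of the box. The light ads of $C$ must be thick at $q$, and there may be at most $M$ of them per class.

Let $H$ be a set of heavy ads, and let $\hat q(1)\ge\dots\ge\hat q(T)$ be levels. The program $\mathrm{LP}(H,\hat q)$ has variables $x_i,y_{ir}$ for the light ads. It also has a variable $z_C\ge0$ for each configuration whose heavy ads lie in $H$. It maximizes $w(H)+\sum_iw_ix_i$ subject to (1) with levels $\hat q(r)$, and to
$$
\sum_{C\text{ in a box}}z_C=\text{number of slots of the box},\qquad
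\sum_{C\text{ of label}\,\ge q}z_C\ge|\{r:\hat q(r)\ge q\}|,\tag{3}
$$
$$
\sum_{C\ni i}z_C\ge c_i\quad(i\in H),\qquad \sum_{C\ni i}z_C\ge(1-2\delta)h_i\quad(i\text{ light}).\tag{4}
$$

**Lemma 7.** *We can list $2^{O(k)}$ pairs $(H,\hat q)$ such that, for one of them, $\mathrm{LP}(H,\hat q)$ has value at least $(1-O(\delta))\mathrm{OPT}$.*

The proof takes the rest of this section. In each slot of an optimal schedule, split the light ads in the capacity left by the heavy ones. This gives the slot a level. Number the slots by nonincreasing level.

Let $\mathcal L$ be the layout formed by the heavy ads and the heads. A slot of level $q$ has unused capacity at least $\lambda_q$ in $\mathcal L$. We mark $\mathcal L$, and all probes in this section refer to it.

Remove the marked heavy ads. Cut every slot into three rows of lengths $\delta$, $\delta$ and $1-2\delta$, each labelled with the level of the slot. Remove all light ads from the first two rows.

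### 3.2 Approximating heavy ads

By Lemma 5(a), we can apply Lemma 6 to the counts and slacks of the heavy ads of $\mathcal L$. Let $P$ be the resulting set. Keep the unmarked heavy ads whose probes succeed. Each heavy ad is kept with probability at least $1-2\eta$.

Process the kept ads by increasing slack. Insert ad $j$ into second rows of its open slots, for a total length $e_j$, with at most one insertion in any piece of a row. These rows have length at least $\delta\beta\gamma_j$, so (2) makes this possible. An insertion uses at most the room, so a row of label $q$ retains unused capacity $(1-\eta)\lambda_q$. The presence of each kept ad is now its count rounded up to $P$.

The *type* of a heavy ad is the pair formed by its rounded count and $\lfloor w_i/(\delta u)\rfloor$. For each type, replace the kept ads, in order of size, by equally many smallest heavy ads of that type. No size grows, and at most a $\delta$ fraction of the weight is lost. Call the new set $H$.

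Given $P$, we can describe $H$ by listing, for each point of $P$, the second entries of its types in unary and with multiplicity. These entries sum to at most $\mathrm{OPT}/(\delta u)=O(k)$. Hence there are $2^{O(k)}$ candidates for $H$.

### 3.3 Rounding the levels

Let $t_q$ be the number of slots of level at least $q$. For $q\ge1$ with $t_q\ge1$, consider the probe of size $\lambda_q$ whose set $A_q$ consists of the slots of level below $q$. Let $\gamma_q$ be its slack. Call $q$ *bad* if this probe fails. All other levels are *good*.

We check the hypothesis of Lemma 6. Take levels with slack at most $\theta$ whose values $t_q$ differ pairwise by more than $(m_0+1)\theta$. Order them decreasingly and keep every $(1/\delta)$-th, so that the sizes at least halve. For consecutive kept levels $q>q'$, the slots of $A_q\setminus A_{q'}$ have unused capacity at least $\lambda_{q'}$. By Lemma 5(b) there are only $O(1)$ such levels, which gives the required cover.

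Lemma 6 now yields a set $P'$ and rounded values $\hat t_q\le t_q+\delta\beta\gamma_q$. Let $\hat q(r)$ be the largest good level with $\hat t_q\ge r$, or $0$ if there is none. This function is monotone and changes only at points of $P'$, so there are $2^{O(k)}$ candidates for it. Moreover,
$$\hat q(r)\ge q\quad\text{for every good }q\text{ not exceeding the level of slot }r.\tag{5}$$

Raise the label of the first row of each slot to the level of the slot's room, if that is higher. The row remains a configuration, since it holds no light ads and no marked ads of $\mathcal L$. For a good level $q$, the rows of label at least $q$ now have length at least $t_q+\delta\beta\gamma_q\ge\hat t_q$. So our rows define values $z_C$ that satisfy (3).

### 3.4 Approximating light ads

For a light ad $i$ of the optimal schedule, let $f_{iq}$ be the fraction of the slots of level $q$ that have $i$ in the tail. Then $\sum_is_if_{iq}\le(1+\delta)\lambda_q$. Let $q_i$ be the lowest level with $f_{iq}>1/2$, or $\infty$ if there is none. Put $\omega=1/\delta^2$. For every $p\ge1$,
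$$\sum_{i:\ q_i\le p}s_i\le\sum_{q\le p}2(1+\delta)\lambda_q\le3\lambda_p/\delta\le\lambda_{p+\omega}.\tag{6}$$

Set $x_i=1$ if both of the following hold, and $x_i=0$ otherwise:

- None of the levels $q_i,\dots,q_i+\omega$ is bad.
- Among the tail occurrences of $i$ at levels below $q_i$, at most a $\delta$ fraction lie at bad levels.

By Lemma 3 and Markov's inequality, $x_i=0$ has probability at most $(\omega+1)\eta+\eta/\delta=O(\delta)$.

For $x_i=1$ and a slot $r$ of level $q$, put
$$
y_{ir}=\begin{cases}
f_{iq}&\text{if }q\ge q_i,\\
f_{iq}/(1-\delta)&\text{if }q<q_i\text{ and }q\text{ is good},\\
0&\text{otherwise.}
\end{cases}
$$
These values are at most $1$.

If $q$ is good, then $\hat q(r)\ge q$ by (5), so the load and thinness conditions of (1) hold. If $q$ is bad and $y_{ir}>0$, then $q>q_i+\omega$, and (5) gives $\hat q(r)\ge q_i+\omega$. Thus $i$ is thin at $\hat q(r)$, and by (6) the load is at most $\lambda_{\hat q(r)}$.

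The sum $\sum_ry_{ir}$ is at least the number of tail occurrences of $i$, and we reduce it to that number. Then $h_i$ is the number of head occurrences of $i$, so the third rows give (4).

We have built a feasible solution of expected value $(1-O(\delta))\mathrm{OPT}$, and its pair $(H,\hat q)$ is always on our list. This proves Lemma 7. ∎

## 4. Rounding

### 4.1 Selecting the ads

Let $\zeta=\xi/T$. The *relaxed* program has the right-hand sides of (4) multiplied by $1-\zeta$.

**Lemma 8.** *If $\mathrm{LP}(H,\hat q)$ has value $Z$, then in polynomial time we can find a solution of the relaxed program with value at least $(1-\delta)Z$.*

*Proof.* We use approximate separation [Karmarkar and Karp, 1982; Jansen, 2003]. The dual constraint of a configuration has the form $\alpha(C)\le\nu$. Here the $\alpha_i\ge0$ are the multipliers of (4), and $\nu$ is an expression in the multipliers of (3) that depends only on the box and the label. The dual of the relaxed program is the same, except that this constraint becomes $\alpha(C)\le(1-\zeta)\nu$.

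For a fixed box and label, maximizing $\alpha(C)$ is a knapsack problem with a cardinality bound per class. The usual dynamic program over scaled profits, run class by class with a counter, solves it within a factor $1-\zeta$ in time polynomial in $n$ and $1/\zeta$.

Thus we either find a violated constraint of the relaxed dual, or know that all configuration constraints of the original dual hold. The ellipsoid method with binary search therefore produces polynomially many configurations on which the relaxed program attains the claimed value. ∎

**Lemma 9.** *From a solution of the relaxed program with value $Z$, we can compute a random set $S$ and a layout in which every $i\in S$ has presence at least $c_i-\xi$. The expected weight of $S$ is at least $(1-O(\delta))Z-Kku$, where $K$ depends only on $\delta$ and $B$.*

*Proof.* Regard $z$ as a layout and mark it. For class $a$, consider the probe of size $2\sigma_a$ whose rows are those with a label at which the class is thick. Let $\gamma_a$ be its slack. We give up the marked heavy ads, and the light ads of every class whose probe fails.

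From every row cut off a $\delta$ fraction and remove its light ads. In this part, reserve a *spare* place of size $\sigma_a$ for each class $a$ for which the row is open. These sizes sum to at most twice the largest of them, and hence to at most the room. So every row of label $q$ still has unused capacity $(1-2\delta)\lambda_q$. A class whose probe succeeds has spare places of length at least $\delta\beta\gamma_a$.

Apply Lemma 1. Order the rows by nonincreasing label. By (3), the $r$-th unit of length has labels at least $\hat q(r)$. Put the ads assigned to slot $r$ into all rows of this unit. The demands will be met only in rows where the ad is thick, so no ad will occur twice in a row.

The copies of a light ad $i$ in the other parts of the rows serve as places. Share them among its options in proportion to demand times mass. For each class and range, order the options by nonincreasing size and cut them into groups of mass $m=2M$, the last possibly smaller. A full group has places of length at least
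$$\frac{(1-\delta)(1-\zeta)(1-2\delta)}{1+\delta}\,m\bar d\ge(1-5\delta)m\bar d .$$
Using Lemma 2, serve each group except the first with the places of its predecessor.

Consider the first groups of class $a$ with $\bar d\le\delta^2\beta\gamma_a/(4M)$. Their values $m\bar d$ sum to at most $\delta\beta\gamma_a$, so we serve them with spare places. We drop all other first groups.

It remains to bound the dropped mass. Let $L_a$ be the length of the rows of $z$ that hold a light ad of class $a$. A dropped group has mass at most $2M$, and by (4) also $O(L_a/\bar d)$. Hence class $a$ loses mass $O(1+N_a)$, where $N_a$ is the number of powers of two $\theta\in[1,T]$ with
$$\gamma_a\le\theta<L_a/(m_0+1).$$

Fix $\theta$, and keep every second class among those that satisfy this inequality. Their probes have nested sets of rows. A row holding a light ad of class $a$ belongs to the probe of that class and has $\rho>\sigma_a/2=2\sigma_{a+2}$. By Lemma 5(b), only $O(1)$ classes satisfy the inequality.

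Therefore $\sum_a(1+N_a)=O(k)$. Each unit of dropped mass costs weight at most $u$, which proves the lemma. ∎

### 4.2 From layouts to schedules

Consider a layout in which every ad of a set $S$ has presence exactly $c_i-\xi$. Let $\gamma_i$ be the slack of ad $i$. Split every row in its capacity, now without distinguishing heavy and light ads. Let $\ell_i$ be the *head length* of $i$, that is, the length of the rows with $i$ in the head.

**Lemma 10.** *For every class and every $\theta>0$, the ads of the class with $\gamma_i\le\theta$ satisfy $\sum_i\min(\ell_i,\theta)=O(\theta)$.*

*Proof.* For each such ad, choose head places of length $\min(\ell_i,\theta)$. Take the shortest initial segment of these ads whose chosen places have length at least $2(D+M)\theta$. If there is none, we are done. Otherwise this length is at most $(2D+2M+1)\theta$.

Let $i$ be a later ad. A chosen place of the segment in a row without $i$ either belongs to an ad of $O_i$ or lies in an exceptional row for $i$. Such places have length at most $(D+M)\theta$. So at least half of the segment's chosen length lies in rows holding $i$. Each of these rows holds at most $M$ ads of the class, so there are at most $2M$ later ads. ∎

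**Lemma 11.** *From this layout we can compute, in polynomial time, a schedule of expected weight at least $(1-O(\delta))w(S)-K'\max_iw_i$. The positive integer $K'=K'(B)$ depends only on $\delta$ and $B$.*

*Proof.* Let $\theta_0$ be a sufficiently large constant power of two. The hidden constants below do not depend on it. The *scale* of ad $i$ is the least power of two that is at least $\max(\gamma_i,\theta_0)$. Call $i$ *firm* if $\ell_i\ge\eta$. By Lemma 10, a class has $O(\theta)$ firm ads of scale $\theta$, and only $O(1)$ of them have $\ell_i>\theta$.

**Step 1: classification.** Partition the firm ads of scale $\theta$ into *families*. For $\theta>\theta_0$ use intervals of counts of length $\beta\theta/4$, and for $\theta=\theta_0$ use exact counts. By Lemma 5(a) there are $O(1)$ families in the first case and $O(\theta_0)$ in the second.

In a family with more than $1/\eta$ ads, choose a *carrier* uniformly among the first $1/\eta$. Let $s$ be the size of the $(1/\eta)$-th ad. The members of size at most $\eta s/\theta^3$ are the carrier's *passengers*. Their total size is $O(\eta s/\theta^2)$. All firm ads that are not passengers are called *active*.

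The number of active ads of scale $\theta_0$ is bounded by a constant $K'$, and we drop them. For $\theta>\theta_0$, the active ads of scale $\theta$ lie in $O(\log\theta)$ classes, so there are at most $\theta^2$ of them. Drop those lighter than $\theta^{-3}$ times the heaviest among them. This loses at most a $1/\theta$ fraction of their weight.

Partition the rest into $O(\log^2\theta)$ *cells*, according to class and $\lfloor\log_2w_i\rfloor$. A cell with at least $\theta^{1/5}$ ads is *large*. The ads of the other cells are *singles*.

**Step 2: using the slack.** Mark the original layout. Remove the marked ads, the dropped ads, the carriers and the passengers. Then cut every row into two halves.

For each unmarked carrier whose probe succeeds, put its passengers into all rows that held it and into the first halves of its open rows. For $\theta>\theta_0$ these halves have length at least $\beta\theta/4$. So at every scale such a passenger $i$ has presence at least $c_i-\xi$. The other passengers are lost.

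Insert each remaining single of scale $\theta$ whose probe succeeds into second halves of its open rows, for a length $\lceil\theta^{2/3}\rceil$. Proceed by increasing scale, with at most one insertion in any piece of a row. This is possible because all scales up to $\theta$ need length $O(\theta^{13/15}\log^2\theta)\le\beta\theta/4$. The other singles are lost. Any given ad is lost in this step with probability $O(\eta)$.

We check the capacities. A single uses at most the room of its row. If passengers enter a row, let $s^*$ be the largest size of their carriers. Before they enter, the row has unused capacity at least $s^*$. Their total size is at most
$$\sum_{\theta\ge\theta_0}O(\theta)\cdot O(\eta s^*/\theta^2)\le\eta s^*/8 ,$$
where the sum is over powers of two. So they fit and leave at least $s^*/2$ unused. Consequently, when we split the rows anew, all passengers lie in tails.

No ad moves from a tail to a head in the new split. To see this, let $a^*$ be the class at which the old split of a row stopped. If the row received a passenger of class below $a^*$, the new split stops earlier. If it received a single of class below $a^*$, it was not loose for that single, since otherwise the old split would have stopped by the single's class. So the single replaced a marked wider ad. Hence, unless the split stops earlier, $\kappa_{a^*}$ has not decreased.

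**Step 3: tails.** In a box with $t$ slots, order the rows by nonincreasing level and cut them into blocks $1,\dots,t$ of unit length.

For $j<t$, slot $j$ gets the lowest level occurring in block $j$. It receives the tails of block $j+1$ and will receive one head of block $j$. Slot $t$ gets the level of its capacity. It receives the tails of block $1$ and no head.

For each remaining ad put $x_i=1$. Let $y_{ir}$ be the length of the tails containing $i$ that slot $r$ receives, reduced if necessary so that $\sum_ry_{ir}\le c_i$. Then (1) holds, and $h_i$ is at most the new head length of $i$ plus $\xi$.

Apply Lemma 1. An ad that is not active has $h_i\le2\eta$, and we drop it if it draws a positive demand.

**Step 4: groups.** Consider a large cell of scale $\theta$. Only $O(1)$ of its ads have an option with demand above $\theta+2$, and we drop these options. The other options of positive demand lie in $O(\log\theta)$ ranges. Drop every range of mass below $\theta^{1/10}$. Cut each remaining range, in order of nonincreasing size, into $1/\delta$ groups of equal mass $m\ge\delta\theta^{1/10}$, and drop the first group.

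The dropped mass is at most $2\delta$ times the number of ads in the cell. Their weights differ by less than a factor $2$, so we lose an $O(\delta)$ fraction of the cell's weight.

Share the head places of each ad among its options, as in Lemma 9. Outside the last blocks of the boxes, a group then has places of length at least $m\bar d/(1+\delta)-n\xi-MB$.

**Step 5: heads.** For a slot $j$ that is to receive a head and a row $R$ of its block, let $v_{jR}$ be the length of $R$. Thus $\sum_Rv_{jR}=1$. The length of the places of a single or a group is a linear function of $v$ with coefficients in $[0,M]$.

Give this function the *tolerance* $\theta^{2/3}/2$ for a single, and $\theta^{1/20}$ for a group. For $t\ge\theta_0^{1/20}$, the number of functions with tolerance at most $t$ is
$$O(t^{3/10}\log^2t+\log^4t)\le t/M .$$
So if we number the functions $1,\dots,J$ by increasing tolerance, function $l$ has tolerance at least $Ml$.

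For $l=J,J-1,\dots,0$, consider the nonnegative vectors, supported within the current $v$, that satisfy the slot equations and preserve the first $l$ functions. Replace $v$ by a vertex of this polytope. At most $l$ slots are then fractional, and only these change later. Hence function $l$ changes by at most $Ml$ in total. At the end, each slot has chosen one head.

A single with $h_i>0$ now has at least $h_i-\xi+\theta^{2/3}-B-\theta^{2/3}/2\ge h_i+1$ places, which meets its demand. A group has at least $(1-5\delta)m\bar d$ places. By Lemma 2, we serve each group with the places of its predecessor, without cutting any slot.

A chosen head leaves capacity at least $\lambda_q$ in its slot of level $q$, so the ads placed by Lemma 1 fit. Those ads are thin at $q$ and the ads in head places are thick at $q$, so no ad occurs twice in a slot. Adding up the losses proves the lemma. ∎

## 5. Overall algorithm

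We return to unit capacities. To remove the additive loss of Lemma 11, we guess a constant number of ads exactly. Put $g_0=0$ and $g_{j+1}=g_j+K'(2^{g_j})$.

**Advertisement Placement (AP)**

**Input:** The ads, the number $T$, and an accuracy $\varepsilon>0$. Let $\delta$ be a sufficiently small multiple of $\varepsilon$.

1. If $\sum_is_i\le1$, accept all ads and stop.
2. Enumerate an index $j<1/\delta$, a set $G$ of at most $g_j$ ads, a schedule of $G$ up to the order of the slots, and a value $w^*\in\{0,w_1,\dots,w_n\}$.
3. Form the residual instance. It has the capacities left by $G$, and the ads outside $G$ of weight at most $w^*$. Put $B=2^{g_j}$.
4. Enumerate $u$ and the pairs $(H,\hat q)$ of Lemma 7. For each choice:

   (a) solve the relaxed program (Lemma 8), skipping the choice if no solution is found;

   (b) compute a set $S$ and its layout (Lemma 9), and trim the presences to $c_i-\xi$;

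   (c) turn the layout into a schedule (Lemma 11) and add $G$.
5. Return the heaviest schedule found, including the schedules of the sets $G$ alone.

**Theorem 12.** *For every fixed $\varepsilon>0$, algorithm AP returns a feasible schedule of expected weight at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $(nT\Delta)^{f(\varepsilon)}$ times a polynomial in the input length, where $\Delta$ is the ratio of the largest to the smallest size.*

*Proof.* List the weights of an optimal schedule in nonincreasing order, padded with zeros. For some $j<1/\delta$, positions $g_j+1,\dots,g_{j+1}$ have total weight at most $\delta\,\mathrm{OPT}$. Let $G$ consist of the ads in the first $g_j$ positions, scheduled as in the optimum, and let $w^*$ be the weight in position $g_{j+1}$.

The residual instance has at most $2^{g_j}$ capacities, and its optimum is at least $(1-\delta)\mathrm{OPT}-w(G)$. Moreover, $K'(2^{g_j})w^*\le\delta\,\mathrm{OPT}$, and $Kku\le\delta\,\mathrm{OPT}$ for the correct $u$. Lemmas 7, 8, 9 and 11 therefore give expected weight $(1-O(\delta))\mathrm{OPT}$.

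A schedule of $G$ is described by at most $2^{g_j}$ integers between $0$ and $T$, so Step 2 has $(nT)^{O(1)}$ choices. A positive residual optimum is within a factor $2$ of some number $2^lw_i$ with $0\le l\le\log_2n$, so polynomially many values of $u$ suffice. After Step 1 we have $s_n>1/(n\Delta)$, and hence $2^{O(k)}=(nT\Delta)^{O(1)}$. All other steps take polynomial time. ∎

## 6. Parallel tasks and bounded prices

In the first application there are $m$ identical machines and a common integer deadline $T$. Task $i$ needs $m_i\le m$ machines simultaneously during $c_i\le T$ unit time steps, and may be preempted at integer times. We maximize the weight of the completed tasks.

In the second application the sizes are unrestricted. Let $\Gamma$ be the ratio of the largest to the smallest price per unit size $w_i/s_i$.

**Theorem 13.** *For fixed $\varepsilon>0$, expected weight at least $(1-\varepsilon)\mathrm{OPT}$ can be achieved*

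*(a) for the parallel task problem, in time polynomial in the input length, $m$ and $T$;*

*(b) for advertisement placement with arbitrary sizes, in time polynomial in the input length, $\Gamma$ and $T$.*

*Proof.* For (a), put $s_i=m_i/m$. Then $\Delta\le m$, and Theorem 12 applies.

For (b), note that every ad fits on its own. So deleting the ads lighter than $\varepsilon\max_iw_i/(2n)$ costs at most $\varepsilon\,\mathrm{OPT}/2$. The remaining ads have $\Delta\le2n\Gamma/\varepsilon$, and we apply Theorem 12 with accuracy $\varepsilon/2$. ∎
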